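# A Short Proof of the Complete Description of Matroid Polytopes with Monotone Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix an independent set of a loopless matroid and add to the matroid polytope one coordinate for each non-linear monomial in the variables of this set. Fischer, Fischer and McCormick showed that the resulting polytope is described by non-negativity constraints, linearization constraints and extended rank inequalities. We give a short proof of their theorem from the basic properties of rank and closure. The proof sorts the facets by the signs of the coefficients of those variables that occur in no non-linear monomial, and it never examines the other coefficients. It needs no induction, no basis exchange and no prior knowledge of the matroid polytope. It also covers dependent sets and loops, provided the variables of dependent monomials are fixed to zero.

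**Keywords:** Matroids, Polyhedral Combinatorics, Linearization, Complete Description
**MSC2010:** 90C57, 90C27

## 1 Introduction

A polynomial objective over the independent sets of a matroid becomes linear once each monomial receives a variable of its own. The difficulty then moves to the convex hull of the lifted solutions. For linear objectives this is the matroid polytope, which was described by Edmonds [Edm70]. For spanning forests and trees with one quadratic monomial, descriptions were found in [BK14, FF13]. General matroids with a chain of nested monomials were treated in [FFM18].

Fischer, Fischer and McCormick [FFM17] settled the case in which all monomials on a fixed independent set $\bar E$ are present. Their main result [FFM17, Theorem 8] is a complete description of the linearized polytope. The only earlier proof we know is theirs, and our references and comparisons are to its preprint version. It starts from a facet-defining inequality and considers all elements of the ground set with positive coefficient. It then augments a solution on the facet by one such element. If this element lies in $\bar E$, the augmentation switches on many monomials, whose coefficients may be negative. Two lemmas control this effect [FFM17, Lemmas 10 and 11]. Both use case distinctions and the strong basis exchange property, and the second is an induction on the degree.

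We show that this part of the argument can be removed entirely. We consider only the elements with positive coefficient *outside* $\bar E$. Adding or deleting such elements changes no non-linear monomial, so the coefficients of the monomials play no role. What remains is one evaluation of the inequalities at the vertices, a dimension count and three short cases.

The tools are classical. Proving completeness by finding, for each facet, a listed inequality that is tight on it is the method Lovász used for the matching polytope [Lov79]. It is also the framework of [FFM17], from which we keep the idea of passing to the closure of a support. For $\bar E=\emptyset$ our argument is a variant of the known facet proof of Edmonds' theorem, see, e.g., [Goe15]. The linearization constraints are the linearized bound-factor products of Sherali and Adams [SA90], see also [BR08]. Our contribution is the choice of the support and the resulting proof.

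Section 1.1 lists the standard facts we use. Section 2 defines the polytope and evaluates the inequalities at its vertices. Section 3 proves the complete description, and Section 4 indicates the limits of the argument.

### 1.1 Preliminaries

Let $M=(E,\mathcal I)$ be a matroid on a finite set $E$ with rank function $r$. We write $X+Y$, $X+e$ and $X-e$ for $X\cup Y$, $X\cup\{e\}$ and $X\setminus\{e\}$. A *loop* is an element $e$ with $\{e\}\notin\mathcal I$. A *basis* of $X\subseteq E$ is an inclusion-wise maximal independent subset of $X$. The *closure* of $X$ is $\operatorname{cl}(X)=\{e\in E: r(X+e)=r(X)\}$, and $X$ is *closed* if $\operatorname{cl}(X)=X$. For all $X,Y\subseteq E$ and $e\in E$ the following hold [Oxl92, Chapter 1].

**(R1)** Every basis of $X$ has $r(X)$ elements.

**(R2)** $r(X+e)-r(X)\in\{0,1\}$.

**(R3)** $\operatorname{cl}(X)$ is closed, and $r(\operatorname{cl}(X)+Y)=r(X+Y)$.

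The *slack* of a point $x$ in an inequality $a^Tx\le b$ is $b-a^Tx$. The inequality is *tight* at $x$ if the slack is zero. A full-dimensional polytope is described by one inequality per facet [Sch86, Chapter 8], which gives the following criterion.

**(P)** A system of valid inequalities describes a full-dimensional polytope if, for each facet, some inequality of the system is tight at all vertices of the facet but not on the whole polytope.

Finally, for finite sets $K$ and $J$ the binomial theorem gives

$$
\sum_{I:\ K\subseteq I\subseteq J}(-1)^{|I|-|K|}=\begin{cases}1,&K=J,\\0,&K\ne J.\end{cases}\tag{1}
$$

## 2 The Matroid Polytope with a Set of Monotone Monomials

Fix $\bar E\subseteq E$ and put $F:=E\setminus\bar E$. The monomials, including the linear ones, are indexed by

$$
\mathcal K:=\{\{e\}:e\in F\}\cup\{I:\emptyset\ne I\subseteq\bar E\}.
$$

For $x\in\mathbb R^{\mathcal K}$ and $e\in E$ we abbreviate $x_{\{e\}}$ to $x_e$. For $S\in\mathcal I$ let $\chi^S\in\{0,1\}^{\mathcal K}$ be the vector with $\chi^S_I=1$ exactly if $I\subseteq S$. The linearized polytope is

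$$
P_M^{\bar E}:=\operatorname{conv}\{\chi^S:S\in\mathcal I\}.
$$

**Definition 1** ([FFM17]). For $T\subseteq E$ and $I\subseteq\bar E$ let

$$
\beta_I(T):=|I\setminus T|+r(T)-r(T+I),\tag{2}
$$

$$
\alpha_I(T):=\sum_{K\subseteq I,\ |K|\ge2}(-1)^{|I|+|K|}\beta_K(T).\tag{3}
$$

The system of [FFM17], with its original numbering, is

$$
-x_e\le0,\qquad e\in F,\tag{4}
$$

$$
(-1)^{|K|+1}\sum_{I:\ K\subseteq I\subseteq\bar E}(-1)^{|I|}x_I\le0,\qquad\emptyset\ne K\subseteq\bar E,\tag{5}
$$

$$
\sum_{\emptyset\ne I\subseteq\bar E}(-1)^{|I|+1}x_I\le1,\tag{6}
$$

$$
\sum_{e\in T}x_e+\sum_{I\subseteq\bar E,\ |I|\ge2}\alpha_I(T)\,x_I\le r(T),\qquad T\subseteq E.\tag{7}
$$

With the convention $x_\emptyset=1$, the linearization constraints (5) and (6) together read

$$
\lambda_K(x):=\sum_{I:\ K\subseteq I\subseteq\bar E}(-1)^{|I|-|K|}x_I\ge0,\qquad K\subseteq\bar E,
$$

where (6) is the case $K=\emptyset$. The next lemma shows that the system is valid and also tells us when its inequalities are tight.

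**Lemma 2.** *Let $S\in\mathcal I$ and $J:=S\cap\bar E$.*

*(a) For $K\subseteq\bar E$, the value $\lambda_K(\chi^S)$ is $1$ if $K=J$ and $0$ otherwise.*

*(b) For $T\subseteq E$, the slack of $\chi^S$ in (7) is at least $r(T+J)-|S\cap(T+J)|$, with equality if $T$ is closed.*

*In particular, (4)–(7) are valid for $P_M^{\bar E}$.*

*Proof.* For $I\subseteq\bar E$ we have $\chi^S_I=1$ exactly if $I\subseteq J$. So (a) is identity (1).

For (b), inserting (3) and applying (1) gives

$$
\sum_{I\subseteq J,\ |I|\ge2}\alpha_I(T)
=\sum_{K\subseteq J,\ |K|\ge2}\beta_K(T)\sum_{I:\ K\subseteq I\subseteq J}(-1)^{|I|-|K|}
=\begin{cases}\beta_J(T),&|J|\ge2,\\0,&|J|\le1.\end{cases}
$$

If $|J|\le1$, then (R2) shows that $\beta_J(T)\ge0$, with equality if $T$ is closed. Hence, for every $J$, the slack is at least

$$
r(T)-|S\cap T|-\beta_J(T)=r(T+J)-|S\cap T|-|J\setminus T|=r(T+J)-|S\cap(T+J)|,
$$

with equality if $T$ is closed. This number is non-negative because $S\cap(T+J)$ is independent. The validity of (4) is clear. □

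## 3 Complete Description of $P_M^{\bar E}$

We can now state the theorem of Fischer, Fischer and McCormick, under the same hypotheses as in [FFM17, Theorem 8]. The second sentence records which inequalities the proof uses.

**Theorem 3.** *Let $M$ be a matroid without loops and let $\bar E\in\mathcal I$. Then $P_M^{\bar E}$ is the set of solutions of (4)–(7). It suffices to impose (7) for the sets $T=\operatorname{cl}(U)$ with $\emptyset\ne U\subseteq F$.*

In order to apply (P) we first check the dimension.

**Lemma 4.** *Under the hypotheses of Theorem 3, $P_M^{\bar E}$ is full-dimensional.*

*Proof.* All members of $\mathcal K$ are independent. If they are ordered by cardinality, the matrix $(\chi^S_I)_{S,I\in\mathcal K}$ is triangular with ones on the diagonal. So the polytope contains a basis of $\mathbb R^{\mathcal K}$ as well as $\chi^\emptyset=0$. □

*Proof (of Theorem 3).* Let $a^Tx\le b$ define a facet of $P_M^{\bar E}$. Call $S\in\mathcal I$ a *root* if $a^T\chi^S=b$. By Lemmas 2 and 4 and by (P), it suffices to find one of the stated inequalities that is tight at all roots but not at all independent sets. Elements of $F$ occur in no non-linear monomial, so

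$$
a^T\chi^S=a^T\chi^{S\cap\bar E}+\sum_{e\in S\cap F}a_e,\qquad S\in\mathcal I.\tag{8}
$$

There are three cases.

1. *Some $e\in F$ has $a_e<0$.* No root $S$ contains $e$, since otherwise $S-e$ would violate $a^Tx\le b$ by (8). So inequality (4) for $e$ is tight at all roots. It is not tight at $\{e\}$.

2. *All $e\in F$ have $a_e=0$.* A facet is a proper face, so some $S_0\in\mathcal I$ is not a root. Let $K:=S_0\cap\bar E$. By (8), no root $S$ has $S\cap\bar E=K$. By Lemma 2(a), the inequality $\lambda_K(x)\ge0$ is tight at all roots but not at $S_0$.

3. *All $e\in F$ have $a_e\ge0$, and $U:=\{e\in F:a_e>0\}$ is non-empty.* Put $T:=\operatorname{cl}(U)$. Let $S$ be a root, $J:=S\cap\bar E$ and $B:=S\cap(U+J)$. The set $B$ arises from $S$ by deleting elements of $F$ with coefficient zero, so $B$ is a root by (8). If $B+e$ were independent for some $e\in U\setminus B$, it would violate $a^Tx\le b$, again by (8). Since $J\subseteq B$, it follows that $B$ is a basis of $U+J$. Now (R1) and (R3) give
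$$
|S\cap(T+J)|\ge|B|=r(U+J)=r(T+J).
$$
By Lemma 2(b), inequality (7) for the closed set $T$ is tight at $S$. As $T$ does not depend on $S$, it is tight at all roots. It is not tight at $\emptyset$, because $U$ contains a non-loop and so $r(T)\ge1$. □

Taking $\bar E=\emptyset$ yields Edmonds' description of the matroid polytope, which was not used above. The following remark is not needed for the proof, but it explains the alternating coefficients in (7).

**Remark 5.** Under the hypotheses of Theorem 3, inequality (7) for a closed set $T$ is the same as

$$
\sum_{e\in T\cap F}x_e\le\sum_{J\subseteq\bar E}\lambda_J(x)\,\bigl(r(T+J)-|J|\bigr).
$$

Indeed, the two slacks are affine functions of $x$ that agree at every $\chi^S$ by Lemma 2, so they coincide by Lemma 4. The right-hand side is an average of ranks in the contractions $M/J$. In the coordinates $x_e$, $e\in F$, and $\lambda_J$, $J\subseteq\bar E$, the polytope $P_M^{\bar E}$ is the Cayley embedding of the matroid polytopes of the minors $(M/J)|F$. This links Theorem 3 to the theorem on sums of polymatroids [Sch03, Chapter 44], to unions of polymatroids [BBPW04], and to the results of Balas, Blair and Jeroslow on unions of polyhedra with a common constraint matrix, see [Vie19, Section 5.1]. Our proof relies on none of these.

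The same argument gives the extension in [FFM17, Corollary 13].

**Corollary 6.** *Let $M$ be any matroid and let $\bar E\subseteq E$ be arbitrary. Then $P_M^{\bar E}$ is described by (4)–(7) and the equations $x_I=0$ for $I\in\mathcal K\setminus\mathcal I$.*

*Proof.* The equations hold on $P_M^{\bar E}$, so we delete the corresponding coordinates. The proof of Lemma 4, with $\mathcal K\cap\mathcal I$ in place of $\mathcal K$, shows that the polytope is full-dimensional in the remaining coordinates. Lemma 2 makes no assumption on $M$ or $\bar E$. The proof of Theorem 3 therefore applies with $F$ replaced by the set of its non-loop elements. □

## 4 Future Work

Case 2 of the proof depends on having a variable for every non-empty subset of $\bar E$. This is what makes the indicator of $S\cap\bar E=K$ an affine function of $\chi^S$. The argument as given therefore does not cover the nested monomials of [FFM18] or the monomials on the bases of a circuit in [FFM17, Theorem 18]. It would be interesting to know whether those descriptions have equally short proofs. We have also not determined which of the inequalities retained in Theorem 3 define facets.
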